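\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sP}{{\mathcal P}}
\newcommand{\sD}{{\mathcal D}}
\newcommand{\sT}{{\mathcal T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The least favorable noise for an arbitrary signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A square-integrable signal $X$ is observed in independent additive noise $Y$. The noise is least favorable if it maximizes $E(X-E[X|X+Y])^2$ subject to $\var Y\le\ep$. Ernst, Kagan and Rogers gave sufficient conditions for this, and found a solution for infinitely divisible $X$. We give necessary and sufficient conditions for every $X$: there is no duality gap, the dual problem has a solution, and one dual solution certifies all the least favorable noises. We then show that the maximal error $M(\ep)$ is at least $\ep/(1+\ep J)$ and that $(\ep-M(\ep))/\ep^2\to J$ as $\ep\to0$, where $J$ is a Fisher information minimized over L\'evy processes; $J=1/\var X$ exactly when $X$ is infinitely divisible. For uniform $X$ and $\ep\le\var X$, the unique least favorable noise is uniform. For the density proportional to $e^{-x^4}$ and small $\ep$, every least favorable noise is discrete.
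\end{abstract}
{\bf Keywords}: Least favorable noise, duality, Fisher information, infinite divisibility.\\[1ex]
{\bf MSC 2020 Subject Codes}: Primary: 60E07, 62C20. Secondary: 60E10.

\section{Introduction.}
Let $X$ have law $\mu$, mean zero and variance $\sigma^2\in(0,\infty)$. We observe $S=X+Y$, where $Y$ is independent of $X$ and has law $\nu$. The error of the best predictor of $X$ is
\[
m(\nu)=E\bigl(X-E[X|S]\bigr)^2 .
\]
Translating $Y$ does not affect it, so the largest error that noise of variance at most $\ep$ can cause is
\begin{equation}\label{primal}
M(\ep)=\sup_{\nu\in\sP_\ep}m(\nu),\qquad
\sP_\ep=\Bigl\{\nu:\ \int y\,d\nu=0,\ \int y^2\,d\nu\le\ep\Bigr\}.
\end{equation}
A maximizer is called \emph{least favorable}.

Ernst, Kagan and Rogers \cite{EKR} introduced a dual problem for \eqref{primal}. Their Theorem 1, stated for $X$ and $Y$ with densities, says that a noise is least favorable if it satisfies complementary slackness with a dual-feasible point whose predictor is $E[X|S]$. They expected the primal and dual values to agree under technical conditions, but did not prove this. From their theorem they deduced that if $X$ is a L\'evy process at a fixed time, then an independent copy of the process, run until its variance is $\ep$, is least favorable. This leaves four questions.
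\begin{description}
\item[Question 1:] Does every least favorable noise have a dual certificate?
\item[Question 2:] What replaces the L\'evy solution when $X$ is not infinitely divisible?
\item[Question 3:] What does the least favorable noise look like for large $\ep$?
\item[Question 4:] Can the solutions be described when the best predictor is not linear?
\end{description}
Our main result, Theorem \ref{thm1} in Section \ref{S2}, answers Question 1 affirmatively for every $X$. In general the dual constraint is imposed almost everywhere. If $X$ has a density or is lattice-valued it can be imposed everywhere, as in \cite{EKR}. Section \ref{S3} answers Question 2 with a two-sided bound on $M$. The two sides coincide exactly when $X$ is infinitely divisible, and the lower one gives the exact limit of $(\ep-M(\ep))/\ep^2$ for every $X$. Section \ref{S4} shows that the answer to Question 3 is always `Gaussian'. Section \ref{S5} answers Question 4 in examples. One of them is a smooth $X$ for which no least favorable noise has a density, so noises with densities are not enough even for smooth signals.

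We end this introduction with the related literature. Huang \cite{Huang} proved that a least favorable noise exists, that its variance is $\ep$, and that $M$ is strictly increasing and right continuous. Akyol, Rose and Ba\c{s}ar \cite{ARB}, building on \cite{AVR}, solved \eqref{primal} when $\varphi^{\ep/\sigma^2}$ is a characteristic function, $\varphi$ being that of $X$. For the remaining case they proposed an approximation and left the exact characterization open. Concavity and semicontinuity of the prediction error are studied by Wu and Verd\'u \cite{WV2}, and its asymptotics for a small multiple of a \emph{fixed} noise in \cite{WV1}. If $Y$ is regarded as a location parameter with prior $\nu$, then \eqref{primal} is a $\Gamma$-minimax problem \cite{Berger}, and the separation argument in Step 2 below is the usual proof of a minimax theorem. What needs more care here is that the translates of $\mu$ may be undominated, so that a limit of predictors taken under one noise says nothing directly about another.

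\section{Characterizing all the solutions.}\label{S2}
For a Borel function $\lambda:\R\to\R$, put
\[
R_\lambda(y)=E\bigl(X-\lambda(X+y)\bigr)^2\in[0,\infty].
\]
This is convex in $\lambda$, and for every law $\nu$,
\begin{equation}\label{pyth}
\int R_\lambda\,d\nu=m(\nu)+E\bigl(\lambda(S)-E[X|S]\bigr)^2 .
\end{equation}
The space $C_c$ of continuous functions of compact support is dense in $L^2$ of the law of $S$, so
\begin{equation}\label{minf}
m(\nu)=\inf_{\lambda\in C_c}\int R_\lambda\,d\nu .
\end{equation}
For $\lambda\in C_c$ the function $R_\lambda$ is bounded and continuous. Hence $m$ is concave and weakly upper semicontinuous. It follows that $M$ is concave and, since $\sP_\ep$ is weakly compact, that the supremum in \eqref{primal} is attained, as was shown in \cite{Huang}. The predictor $\lambda(s)=\sigma^2s/(\sigma^2+\ep)$ gives
\begin{equation}\label{lin}
M(\ep)\le\frac{\ep\sigma^2}{\ep+\sigma^2},\qquad\text{with equality when }\ep=n\sigma^2,\ n=0,1,2,\dots
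\end{equation}
Equality comes from taking for $Y$ a sum of $n$ independent copies of $X$, for which $E[X|S]=S/(n+1)$.

Say that $(\alpha,\gamma)$ \emph{supports $M$ at $\ep$} if $M(t)\le\alpha+\gamma t$ for all $t\ge0$, with equality at $t=\ep$. By concavity there is such a pair for each $\ep>0$. Since $M(0)=0$, $M(\ep)<\sigma^2=\sup M$ and $M(\ep)<\ep$, any such pair satisfies
\begin{equation}\label{slope}
0\le\alpha<\sigma^2,\qquad 0<\gamma<1 .
\end{equation}

Let $\sD$ be the set of triples $(\alpha,\gamma,\lambda)$ with $\alpha,\gamma\ge0$, $\lambda$ Borel, and
\begin{equation}\label{df}
R_\lambda(y)\le\alpha+\gamma y^2
\end{equation}
for Lebesgue-almost every $y$. The dual problem of \cite{EKR} requires this for every $y$, and allows a further term $\beta y$, which will turn out to be unnecessary.

To apply \eqref{df} to a singular noise we smooth $\lambda$. Let $G$ be standard normal and independent of $X$. Integrating \eqref{df} against the law of $G$ shows that $\lambda(X+G)\in L^2$. As $X+G$ has a positive continuous density, $\lambda$ is locally square-integrable. Fix $Z$ with a smooth, symmetric, compactly supported density and $EZ^2=1$, and set
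\[
\lambda_n(s)=E\lambda(s+2^{-n}Z).
\]
Then $\lambda_n$ is smooth, and Jensen's inequality gives
\begin{equation}\label{moll}
R_{\lambda_n}(y)\le ER_\lambda(y+2^{-n}Z)\le\alpha+\gamma y^2+\gamma4^{-n}\qquad\text{for \emph{every} }y .
\end{equation}
Let $C_\lambda$ be the Borel set on which $\lambda_n$ has a finite limit. By Lebesgue's differentiation theorem, $\lambda_n\to\lambda$ almost everywhere. Call $\lambda$ \emph{regular} if $\lambda=\lim\lambda_n$ at every point of $C_\lambda$. A continuous $\lambda$ is regular. Any $\lambda$ can be made regular by a change on a null set. Such a change does not affect $\lambda_n$, and by Fubini's theorem it keeps the triple in $\sD$.

\begin{theorem}\label{thm1}
Let $X$ have mean zero and variance $\sigma^2\in(0,\infty)$, and let $\ep>0$.
\begin{enumerate}
\item[(a)] The dual problem has a solution and there is no duality gap:
\begin{equation}\label{dual}
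M(\ep)=\min\{\alpha+\gamma\ep:\ (\alpha,\gamma,\lambda)\in\sD\}.
\end{equation}
The pairs $(\alpha,\gamma)$ occurring in minimizers are exactly those which support $M$ at $\ep$. The infimum is unchanged if $\lambda$ must be smooth and satisfy \eqref{df} for every $y$.
\item[(b)] Fix any minimizer $(\alpha,\gamma,\lambda)$ with $\lambda$ regular. A law $\nu\in\sP_\ep$ is least favorable if and only if
\begin{equation}\label{cs}
\int y^2d\nu=\ep,\qquad R_\lambda(y)=\alpha+\gamma y^2\ \ \nu\text{-a.e.},\qquad \lambda(S)=E[X|S]\ \text{ a.s.}
\end{equation}
Moreover, whenever a triple in $\sD$ and a law in $\sP_\ep$ satisfy \eqref{cs}, the triple is a minimizer and the law is least favorable.
\item[(c)] Suppose that the singular part of $\mu$ is carried by an arithmetic progression, as happens when $X$ has a density or is lattice-valued. Then there is a minimizer with $\lambda$ regular for which \eqref{df} holds for every $y$.
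\end{enumerate}
\end{theorem}

\noindent{\sc Proof.} \emph{Step 1: weak duality.} Let $(\alpha,\gamma,\lambda)\in\sD$ and $\nu\in\sP_t$, $t\ge0$. By \eqref{pyth} and \eqref{moll},
\begin{equation}\label{key}
m(\nu)+E\bigl(\lambda_n(S)-E[X|S]\bigr)^2\le\alpha+\gamma\int y^2d\nu+\gamma4^{-n}.
\end{equation}
Thus $M(t)\le\alpha+\gamma t$ for all $t\geq0$. To prove (a), it is now enough to extend a given pair $(\alpha,\gamma)$ supporting $M$ at $\ep$ to a triple in $\sD$. The last assertion of (a) will then follow from \eqref{moll}.

\emph{Step 2: approximate certificates.} Let $\bar\R=\R\cup\{\infty\}$ be the one-point compactification of $\R$. For $\zeta\in C_c$, the function
\[
F_\zeta(y)=\frac{R_\zeta(y)-\alpha-\gamma y^2}{1+y^2},\qquad F_\zeta(\infty)=-\gamma,
\]
is continuous on $\bar\R$. Let $\pi$ be a probability measure on $\bar\R$. On $\R$ we can write $(1+y^2)^{-1}\pi(dy)=c\,\nu(dy)$, where $c\ge0$ and $\nu$ is a law with finite second moment. Centering $\nu$ lowers its second moment and preserves $m(\nu)$, so $m(\nu)\le\alpha+\gamma\int y^2d\nu$. By \eqref{minf},
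\begin{equation}\label{sep}
\inf_{\zeta\in C_c}\int F_\zeta\,d\pi=c\Bigl(m(\nu)-\alpha-\gamma\int y^2d\nu\Bigr)-\gamma\,\pi(\{\infty\})\le0 .
\end{equation}
The set of $F\in C(\bar\R)$ which dominate some $F_\zeta$ is convex. Suppose that it missed the open convex set $\{F:\max F<1/k\}$. A separating functional is bounded above on the latter set, so it is positive and can be normalized to a probability measure $\pi$. Then $\int F_\zeta\,d\pi\ge1/k$ for all $\zeta$, contrary to \eqref{sep}. So for each $k\ge1$ there is $\zeta_k\in C_c$ with
\begin{equation}\label{approx}
R_{\zeta_k}(y)\le\alpha+\gamma y^2+(1+y^2)/k\qquad\text{for all }y .
\end{equation}

\emph{Step 3: an exact certificate.} By \eqref{approx}, the sequence $(\zeta_k)$ is bounded in $L^2$ of the law of $X+G$, and this law is equivalent to Lebesgue measure. Inequality \eqref{approx} survives if $\zeta_k$ is replaced by a finite convex combination of $\zeta_k,\zeta_{k+1},\dots$. By weak compactness, Mazur's lemma and passage to a subsequence, we may therefore assume that $\zeta_k$ converges almost everywhere to a Borel function $\lambda$. By Fubini's theorem, for almost every $y$ we have $\zeta_k(X+y)\to\lambda(X+y)$ a.s. Fatou's lemma gives \eqref{df} for those $y$. This proves (a).

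\emph{Step 4: complementary slackness.} If \eqref{cs} holds, then $m(\nu)=\int R_\lambda d\nu=\alpha+\gamma\ep$. By Step 1, both the law and the triple are optimal.

Conversely, let the triple be a minimizer with $\lambda$ regular, and let $\nu$ be least favorable. Then $m(\nu)=\alpha+\gamma\ep$, and \eqref{key} becomes
\[
E\bigl(\lambda_n(S)-E[X|S]\bigr)^2+\gamma\Bigl(\ep-\int y^2d\nu\Bigr)\le\gamma4^{-n}.
\]
Since $\gamma>0$, we get $\int y^2d\nu=\ep$. The right side is summable, so the whole sequence $\lambda_n(S)$ converges to $E[X|S]$ almost surely, whichever least favorable $\nu$ was chosen. Hence $S\in C_\lambda$ and $\lambda(S)=E[X|S]$ a.s. In particular, for $\nu$-almost every $y$ we have $X+y\in C_\lambda$ a.s. For such $y$, Fatou's lemma and \eqref{moll} give $R_\lambda(y)\le\alpha+\gamma y^2$. Both sides have $\nu$-integral $m(\nu)$, so they agree $\nu$-a.e. This proves (b).

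\emph{Step 5: removing the exceptional set.} Take a minimizer with $\lambda$ regular, and let $x_0+d\Z$, $d>0$, carry the singular part of $\mu$. For $\theta\in[0,d)$, choose a limit point $\ell_\theta$, as $n\to\infty$, of $(\lambda_n(\theta+jd))_{j\in\Z}$ in the compact metrizable space $[-\infty,\infty]^{\Z}$. The choice can be made Borel in $\theta$: take nested finite Borel partitions of this space with mesh tending to zero, and at each stage pass to the first subcell that the sequence visits infinitely often.

Put $\tilde\lambda(\theta+jd)=\ell_\theta(j)$ if this is finite, and $0$ otherwise. Then $\tilde\lambda$ is Borel and equals $\lambda$ on $C_\lambda$, so it is regular. Given $y$, take $\theta\equiv x_0+y\pmod d$ and a subsequence converging to $\ell_\theta$. Along it, $\lambda_n(x+y)$ converges in $[-\infty,\infty]$ for every $x\in x_0+d\Z$ and for Lebesgue-almost every $x$, hence for $\mu$-almost every $x$. By Fatou's lemma and \eqref{moll}, the limit is finite $\mu$-a.e., so it equals $\tilde\lambda(x+y)$, and $R_{\tilde\lambda}(y)\le\alpha+\gamma y^2$.
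\hfill$\square$

\medskip
Restricting to noises with densities does not change $M(\ep)$, because $M$ is continuous at $\ep$ and adding independent Gaussian noise cannot reduce $m$. So (a) shows that the primal-dual inequality of \cite{EKR} is always an equality, while (b) and (c) give the converse of their Theorem 1. We do not know whether (c) holds for every singular $\mu$; parts (a) and (b) do not depend on it.

Necessity gives information about the solutions even when they cannot be computed.

\begin{corollary}\label{cor}
Let $Y$ be least favorable, and let $(\alpha,\gamma)$ support $M$ at $\ep$. Then
\begin{equation}\label{cond}
E\bigl[(X-E[X|S])^2\bigm|Y\bigr]=\alpha+\gamma Y^2\quad\text{a.s.}
\end{equation}
In addition:
\begin{enumerate}
\item[(i)] $\|Y\|_p\le(2\lceil\ep/\sigma^2\rceil+3)\|X\|_p$ for $2\le p\le\infty$. In particular, $Y$ is bounded if $X$ is.
\item[(ii)] If $X$ has an almost everywhere positive density, then $Y$ is unbounded.
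\item[(iii)] $M$ is differentiable at $\ep$ unless $|Y|=\sqrt\ep$ a.s.
\end{enumerate}
\end{corollary}

\noindent{\sc Proof.} Extend the pair to a minimizer with $\lambda$ regular; then \eqref{cond} follows from \eqref{cs}. It gives $\gamma\|Y\|_p^2\le\|X-E[X|S]\|_p^2\le4\|X\|_p^2$. With $n=\lceil\ep/\sigma^2\rceil$, concavity and \eqref{lin} give
\[
\gamma\ge\frac{M((n+1)\sigma^2)-M(n\sigma^2)}{\sigma^2}=\frac1{(n+1)(n+2)},
\]
and (i) follows. In case (ii), $|Y|\le c$ would imply $|s-\lambda(s)|\le c$ a.e. Then $R_\lambda(y)\ge(|y|-c)^2$ for $|y|>c$, which contradicts \eqref{df} because $\gamma<1$. Finally, if two different pairs support $M$ at $\ep$, subtracting the two versions of \eqref{cond} gives $Y^2=\ep$.
\hfill$\square$

\section{L\'evy noise for a general signal.}\label{S3}
Let $\sT$ be the space of $C^1$ functions with bounded derivative. For $u\in\sT$ and a probability measure $K$ on $\R$, put
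\[
D_yu(x)=\int_0^1u'(x+ty)\,dt,\qquad A_Ku(x)=\int D_yu(x)\,K(dy).
\]
Thus $D_yu(x)=(u(x+y)-u(x))/y$ for $y\ne0$, and $D_0u=u'$. By Kolmogorov's formula, the centered L\'evy processes with variance $t$ at time $t$ are the processes $L^K$ given by
\begin{equation}\label{kolm}
Ee^{i\theta L^K_t}=\exp\Bigl(t\int\frac{e^{i\theta y}-1-i\theta y}{y^2}\,K(dy)\Bigr),
\end{equation}
the integrand being $-\theta^2/2$ at $y=0$. They satisfy the known Stein identity (see \cite{AH})
\begin{equation}\label{stein}
E\bigl[L^K_t\,u(L^K_t)\bigr]=t\,EA_Ku(L^K_t),\qquad u\in\sT .
\end{equation}
To check it on $\sT$, note that each side is $t$ times the integral of $u'$ against a probability measure. On the left this is the zero-bias law of \cite{GR}, with density $z\mapsto E[L_t^K;L^K_t>z]/t$. Differentiating \eqref{kolm} shows that the two measures have the same Fourier transform.

Now define
\begin{equation}\label{Jdef}
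J_K=\sup_{u\in\sT}\bigl\{2EA_Ku(X)-Eu(X)^2\bigr\},\qquad J=\inf_KJ_K .
\end{equation}
The choice $u(x)=x/\sigma^2$ shows that $J\in[\sigma^{-2},\infty]$. If $J_K<\infty$, scaling $u$ gives $|EA_Ku(X)|\le J_K^{1/2}\|u(X)\|_2$. Since $\sT$ is dense in $L^2(\mu)$, there is then a \emph{score} $\rho_K\in L^2(\mu)$ with
\begin{equation}\label{score}
EA_Ku(X)=E[\rho_K(X)u(X)]\quad(u\in\sT),\qquad E\rho_K(X)^2=J_K .
\end{equation}
For $K=\delta_0$, \eqref{Jdef} is Huber's variational formula \cite[Chapter 4]{Huber} for the Fisher information $I(X)$, which is $\int f'^2/f$ if $X$ has an absolutely continuous density $f$, and $\infty$ otherwise. For $K=\delta_1$ it gives the discrete Fisher information used in \cite{Kagan}. Related functionals for compound Poisson laws appear in \cite{BJKM}. The proof of (a) below adapts the projection argument of Stam and Blachman \cite{Blachman}.

\begin{theorem}\label{thm2}
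Let $X$ have mean zero and variance $\sigma^2\in(0,\infty)$.
\begin{enumerate}
\item[(a)] The infimum defining $J$ is attained, and for every $\ep>0$,
\begin{equation}\label{sandwich}
\frac{\ep}{1+\ep J}\le M(\ep)\le\frac{\ep}{1+\ep/\sigma^2}.
\end{equation}
If $K$ is a minimizer, the noise $L^K_\ep$ causes an error of at least $\ep/(1+\ep J)$.
\item[(b)] Whether or not $J$ is finite,
\[
\lim_{\ep\downarrow0}\frac{\ep-M(\ep)}{\ep^2}=J .
\]
If $J<\infty$, $\ep_n\to0$ and $\nu_n$ is least favorable at $\ep_n$, then the probability measures $K_n(dy)=y^2\nu_n(dy)/\ep_n$ are tight, and each of their limit points minimizes $J_K$.
\item[(c)] $J=1/\sigma^2$ if and only if $X$ is infinitely divisible.
\end{enumerate}
\end{theorem}

\noindent{\sc Proof.} Since $X-E[X|S]=E[Y|S]-Y$, any centered noise of variance $\ep$ satisfies
\begin{equation}\label{flip}
\ep-m(\nu)=E\bigl(E[Y|S]^2\bigr).
\end{equation}
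Suppose that $J_K<\infty$, and let $Y=L^K_\ep$. The space $\sT$ is invariant under translations, and $A_K$ commutes with them. Applying \eqref{stein} given $X$, and then \eqref{score} given $Y$, we obtain
\[
E[Yu(S)]=\ep EA_Ku(S)=\ep E[\rho_K(X)u(S)],\qquad u\in\sT .
\]
Hence $E[Y|S]=\ep E[\rho_K(X)|S]$, and so $E[Y|S]=E[\,cY+(1-c)\ep\rho_K(X)\,|\,S\,]$ for every real $c$. By \eqref{flip} and independence,
\[
\ep-m(\nu)\le\min_c\bigl\{c^2\ep+(1-c)^2\ep^2J_K\bigr\}=\frac{\ep^2J_K}{1+\ep J_K}.
\]
That is, $m(\nu)\ge\ep/(1+\ep J_K)$. With \eqref{lin}, this proves (a) except for attainment. It also shows that
\begin{equation}\label{wle}
w(\ep):=(\ep-M(\ep))/\ep^2\le J .
\end{equation}

Next suppose that $\ep_n\to0$ and $w(\ep_n)\to w<\infty$. Let $Y_n\sim\nu_n$ be least favorable at $\ep_n$, and put $S_n=X+Y_n$. By \eqref{cs}, $K_n$ is a probability measure. For $u\in\sT$ we have $E[Y_nu(X)]=0$, so
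\begin{equation}\label{Kn}
E[Y_nu(S_n)]=E\bigl[Y_n^2D_{Y_n}u(X)\bigr]=\ep_nEA_{K_n}u(X).
\end{equation}
By \eqref{flip} and the Cauchy--Schwarz inequality, the left side is at most $\ep_nw(\ep_n)^{1/2}\|u(S_n)\|_2$. As $u$ is Lipschitz, $u(S_n)\to u(X)$ in $L^2$. Therefore
\begin{equation}\label{limsup}
\limsup_n\int ED_yu(X)\,K_n(dy)\le\sqrt w\,\|u(X)\|_2 .
\end{equation}

To see that $(K_n)$ is tight, take a continuous $\chi:\R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Let $u_r(x)=\int_0^x\chi(z/r)\,dz$. The function $y\mapsto ED_yu_r(X)$ is nonnegative and tends to $1$ as $|y|\to\infty$, so it exceeds $\half$ for $|y|>y_r$, say. By \eqref{limsup},
\[
\limsup_nK_n(|y|>y_r)\le2\sqrt w\,E[X^2;|X|>r]^{1/2},
\]
which tends to zero as $r\to\infty$.

Let $K$ be a limit point of $(K_n)$. For $u\in\sT$ the function $y\mapsto ED_yu(X)$ is bounded and continuous, so \eqref{limsup} gives $EA_Ku(X)\le\sqrt w\,\|u(X)\|_2$. Hence $J_K\le w$. By \eqref{wle}, $J\le J_K\le w\le J$. Thus $J$ is the only limit point of $w(\ep)$ in $[0,\infty]$ as $\ep\to0$, and (b) is proved. So is attainment, which is trivial when $J=\infty$.

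For (c), suppose that $J=1/\sigma^2$ and let $K$ be a minimizer. Taking $u(x)=x$ in \eqref{score} gives $E[X\rho_K(X)]=1$. This is equality in the Cauchy--Schwarz inequality, so $\rho_K(X)=X/\sigma^2$. With $u(x)=e^{i\theta x}$, \eqref{score} now says that the characteristic function $\varphi$ of $X$ satisfies
\[
\varphi'(\theta)=i\sigma^2\varphi(\theta)\int\frac{e^{i\theta y}-1}{y}\,K(dy).
\]
Solving this equation gives \eqref{kolm} with $t=\sigma^2$. Conversely, if $X\sim L^K_{\sigma^2}$, then \eqref{stein} gives $EA_Ku(X)=E[Xu(X)]/\sigma^2$, so $J_K=1/\sigma^2$.
\hfill$\square$

\medskip
For infinitely divisible $X$ the bounds in \eqref{sandwich} coincide, which recovers Proposition 1 of \cite{EKR}. For every other $X$, the value $M(\ep)$ falls short of the linear bound by at least a constant times $\ep^2$ for all small $\ep$. Still, whenever $J<\infty$, one L\'evy process is least favorable up to an error $o(\ep^2)$. When $J=\infty$, the theorem does not determine the order of $\ep-M(\ep)$.

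\section{Is the worst large noise Gaussian?}\label{S4}
When $\varphi^{\ep/\sigma^2}$ is a characteristic function, the central limit theorem makes the corresponding noise nearly Gaussian for large $\ep$, as was noted in \cite{ARB}. The conclusion holds without that assumption, and for every least favorable noise.

\begin{proposition}\label{large}
For $\ep\ge\sigma^2$,
\[
0\le\frac{\ep\sigma^2}{\ep+\sigma^2}-M(\ep)\le\frac{\sigma^8}{4\ep^3}.
\]
If $Y_\ep$ is least favorable at $\ep$, then $Y_\ep/\sqrt\ep\to N(0,1)$ in law as $\ep\to\infty$.
\end{proposition}

\noindent{\sc Proof.} Scale so that $\sigma=1$, and let $n=\lfloor\ep\rfloor$. By \eqref{lin} and concavity, on $[n,n+1]$ the function $M$ lies above the chord of $t/(1+t)$. The second derivative of $t/(1+t)$ is at most $2/\ep^3$ in absolute value there, and the first claim follows.

By \eqref{pyth}, this claim says that $E(E[X|S]-S/(1+\ep))^2\le1/(4\ep^3)$, where $S=X+Y_\ep$. Writing $\psi$ for the characteristic function of $Y_\ep$, we get
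\[
|\ep\varphi'(\theta)\psi(\theta)-\varphi(\theta)\psi'(\theta)|=(1+\ep)\Bigl|E\Bigl[\Bigl(X-\frac S{1+\ep}\Bigr)e^{i\theta S}\Bigr]\Bigr|\le\ep^{-1/2}.
\]
So $h_\ep(t)=\psi(t/\sqrt\ep)$ satisfies $|\sqrt\ep\,\varphi'(t/\sqrt\ep)h_\ep(t)-\varphi(t/\sqrt\ep)h_\ep'(t)|\le1/\ep$. It follows that $h_\ep'(t)+th_\ep(t)\to0$ locally uniformly. Since $h_\ep(0)=1$, we conclude that $h_\ep(t)\to e^{-t^2/2}$.
\hfill$\square$

\section{Examples.}\label{S5}
It is convenient to write $\eta(s)=s-\lambda(s)$ for the predictor of the noise, so that $R_\lambda(y)=E(\eta(X+y)-y)^2$.

\subsection{Uniform signal.}
Discrete uniform signals were treated numerically in \cite{EKR}. The continuous case has an exact solution for all $\ep\le\sigma^2$, and necessity shows that it is the only one.

\begin{proposition}\label{unif}
Let $X$ be uniform on $[-\half,\half]$, let $0<\ep\le\sigma^2=1/12$, and put $a=\sqrt{3\ep}$. The unique least favorable law is uniform on $[-a,a]$, and $M(\ep)=\ep-\sqrt3\,\ep^{3/2}$.
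\end{proposition}

\noindent{\sc Proof.} Note that $a\le\half$. Let $\eta$ be the continuous odd function which vanishes on $[0,\half-a]$ and satisfies
\[
\eta(\half+t)=\frac{t+a}2\quad(|t|\le a),\qquad \eta(\half+t)=t\quad(t\ge a).
\]
If $Y$ is uniform on $[-a,a]$, then $E[Y|S=s]$ is the midpoint of $[-a,a]\cap[s-\half,s+\half]$, which is $\eta(s)$. Put
\[
Q(y)=a^3/6+(1-3a/2)y^2 .
\]
We compare $Q$ with the even function $R_\lambda(y)=\int_{y-1/2}^{y+1/2}(\eta(s)-y)^2ds$. For $0\le y\le a$,
\begin{align*}
R_\lambda(y)&=\int_y^a\Bigl(\frac{t-a}2-y\Bigr)^2dt+(1-2a)y^2+\int_{-a}^y\Bigl(\frac{t+a}2-y\Bigr)^2dt\\
&=\frac{(a+y)^3+(a-y)^3}{12}+(1-2a)y^2=Q(y).
\end{align*}
For $a<y\le1-a$, integration gives $R_\lambda(y)=(1-a)y^2-y^3/3-(y-a)^3/3$, whence
\[
Q(y)-R_\lambda(y)=(y-a)^2(4y-a)/6>0 .
\]
For $y=1-a+z$ with $0<z\le2a$, it gives $R_\lambda(y)=(y+1-a)^3/12-(y-a)^3/3$, whence
\[
Q(y)-R_\lambda(y)=\frac{(y-a)^2(8y-2a)-z^2\{6(1-a)+5z\}}{12}.
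\]
This is positive, because $y-a\ge z$ and $8y-2a\ge6(1-a)+8z$. For $y\ge1+a$, $R_\lambda$ is constant while $Q$ increases.

Thus $R_\lambda\le Q$, with equality exactly on $[-a,a]$. By Theorem \ref{thm1}(b), the uniform law is least favorable, the triple $(a^3/6,\,1-3a/2,\,\lambda)$ is a minimizer, and $M(\ep)=\ep(1-a)$.

Since $\lambda$ is continuous, it is regular. So any least favorable $Y$ satisfies \eqref{cs} with this triple. In particular $|Y|\le a$ and $E[Y|S]=\eta(S)$. Let $F$ be the distribution function of $Y$. Evaluating the conditional expectation at $s=t-\half$ and $s=t+\half$ gives, for almost every $t\in(-a,a)$,
\[
E[Y;Y\le t]=\frac{t-a}2F(t),\qquad E[Y;Y>t]=\frac{t+a}2\bigl(1-F(t)\bigr).
\]
These add up to $EY=0$, so $F(t)=(t+a)/(2a)$.
\hfill$\square$

\subsection{Two-point signal.}
Let $X=\pm1$ with equal probabilities, and let $\lambda(s)=\max(-1,\min(s,1))$. Then $R_\lambda(y)=\half\min(y^2,4)$, so $M(\ep)\le\ep/2$. By concavity and \eqref{lin}, $M(\ep)=\ep/2$ on $[0,1]$, while the right derivative of $M$ at $1$ is at most $1/4$. The exception in Corollary \ref{cor}(iii) therefore occurs.

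\subsection{Bounded signals and counts.}
We compute $J$ for two classes of signals. In both we use the fact, immediate from \eqref{score}, that if $J_K<\infty$ and $u(X)=0$ a.s., then $EA_Ku(X)=0$.

First let $X$ be bounded, and let $[c,d]$ be the smallest closed interval carrying $\mu$. Take $u\in\sT$ vanishing on $[c,d]$ and strictly increasing on either side. Then $ED_yu(X)>0$ for all $y\ne0$, so $J_K<\infty$ forces $K=\delta_0$. Hence $J=I(X)$. If this is finite, then
\[
M(\ep)=\ep-I(X)\ep^2+o(\ep^2),
\]
and Gaussian noise attains the expansion.

Next, $J$ is unchanged by translating $X$, so consider an uncentered $X$ with $P(X=k)=p_k>0$ for $k=0,1,2,\dots$. Put $\rho(k)=p_{k-1}/p_k-1$, with $p_{-1}=0$. Assume that $\rho$ is a convex sequence and that $E\rho(X)^2<\infty$. This holds for $p_k\propto b^k/(k!)^\beta$ with $b>0$ and $\beta\ge1$. Summation by parts shows that $\rho$ is the score for $\delta_1$. We claim that $\delta_1$ is a minimizer.

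Suppose that $J_K<\infty$. A test function vanishing on $[0,\infty)$ and strictly increasing on $(-\infty,0]$ shows that $K$ is carried by $[0,\infty)$. The test functions $\sin^2\pi x$ and then $\sin2\pi x$ show that it is carried by $\{1,2,\dots\}$. Let $u_n\in\sT$ agree with $\rho$ at $0,\dots,n$ and continue on the later integers with slope $\rho(n)-\rho(n-1)$. By convexity,
\[
EA_Ku_n(X)\ge ED_1u_n(X)=E[\rho(X)u_n(X)].
\]
Also $-1\le u_n(X)\le\rho(X)$, so $u_n(X)\to\rho(X)$ in $L^2$, and \eqref{Jdef} gives $J_K\ge E\rho(X)^2$. Consequently
\[
M(\ep)=\ep-\Bigl(\sum_{k\ge1}\frac{p_{k-1}^2}{p_k}-1\Bigr)\ep^2+o(\ep^2),
\]
and centered Poisson noise attains the expansion.

\subsection{A smooth signal with discrete least favorable noise.}
Let $X$ have density $f(x)\propto e^{-x^4}$. Put $\rho(x)=4x^3$ and $I=I(X)=E\rho(X)^2=12\sigma^2$. Then $ED_y\rho(X)=I+4y^2$. Inserting $u_n(x)=\int_0^x\min(12z^2,n)\,dz$ in \eqref{Jdef} and letting $n\to\infty$ gives
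\[
J_K\ge I+8\int y^2K(dy).
\]
So $J=I$, the only minimizer is $\delta_0$, and Gaussian noise is optimal up to $o(\ep^2)$. The exact solutions are of a different kind. Using analyticity of a risk function to obtain discreteness is a classical device \cite{Ghosh}. The work here lies in showing that the risk is not identically equal to the quadratic.

\begin{proposition}\label{quartic}
For this $X$ and all sufficiently small $\ep$, the support of every least favorable law is infinite and has no finite accumulation point.
\end{proposition}

\noindent{\sc Proof.} The support is infinite by Corollary \ref{cor}(ii). Take a minimizer as in Theorem \ref{thm1}(c). By \eqref{slope},
\[
R_\lambda(y)=\int(\eta(s)-y)^2f(s-y)\,ds\le\sigma^2+y^2\qquad\text{for all }y.
\]
Hence, with $C$ independent of $\ep$,
\begin{equation}\label{loc}
\int_k^{k+1}\eta(s)^2ds\le C(1+k^2),\qquad k\in\Z .
\end{equation}
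It follows that $R_\lambda$ extends to an entire function. By \eqref{cs}, it suffices to show that $R_\lambda(y)\not\equiv\alpha+\gamma y^2$ for small $\ep$. Suppose instead that the identity holds along a sequence $\ep\to0$.

For each $\ep$ in the sequence, take a least favorable $Y$, let $p$ be the density of $S$, and put $v=\eta/\ep$. Then $p\to f$ uniformly. Chebyshev's inequality gives $p(s)\ge c\,e^{-(|s|+1)^4}$ for $\ep\le\half$, with $c>0$ fixed. Since $\eta(S)=E[Y|S]$, \eqref{flip} and \eqref{wle} give $\int v^2p\le I$. For $u\in C^1$ of compact support, \eqref{Kn} and Theorem \ref{thm2}(b) give
\[
\int vup\to Eu'(X)=\int\rho uf .
\]
So $v\to\rho$ weakly in $L^2$ of every bounded interval.

Fix $y$. The functions $f(s-y)^2/p(s)$ have a common integrable majorant. By the Cauchy--Schwarz inequality, the tails of $\int v(s)f(s-y)\,ds$ are therefore uniformly small, and
\begin{equation}\label{first}
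Ev(X+y)\to E\rho(X+y)=Iy+4y^3 .
\end{equation}
Next let $r=(\log(1/\ep))^{2/7}$. For $|s|\le r$ and $\ep$ small we have $f(s-y)/p(s)\le e^{C_yr^3}$. Using \eqref{loc} for $|s|>r$, we obtain
\begin{equation}\label{second}
E\eta(X+y)^2\le I\ep^2e^{C_yr^3}+C_ye^{-r^4/2}=o(\ep).
\end{equation}
By \eqref{first} and \eqref{second}, the identity $R_\lambda(y)=\alpha+\gamma y^2$ reads
\[
(1-\gamma)y^2=\alpha+2\ep y(Iy+4y^3)+o(\ep).
\]
At $y=0$ this gives $\alpha=o(\ep)$. It then gives $(1-\gamma)/\ep\to2I+8y^2$ for every $y\ne0$, which is impossible because the left side does not depend on $y$.
\hfill$\square$

\end{document}
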